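\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathsf{T}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ic}{\mathcal{I}_c}

\title{The Exact Excitation Threshold for Partial Identification of Linear Stochastic Systems under Arbitrary Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a continuous-time linear stochastic system with $n$ states, $m$ inputs and unknown matrices $(A,B)$, and ask how much excitation one component of $(A,B)$ needs in order to be identified. Suppose that the information on the component is eventually at least $g(r)$, where $r$ is the accumulated energy of the state and the input, and put $\kappa=\limsup_{r\to\infty}g(r)/\log r$. We prove that the smallest asymptotic error that any estimator can guarantee, over all plants and all controls, is exactly $\frac{\sigma}{2}\sqrt{(n+m-1)/\kappa}$, where $\sigma>0$ is the relevant noise level. Hence consistency can be guaranteed if and only if $\kappa=\infty$. The optimum is reached by a least squares recursion whose gain is asymptotically halved. For $g(r)=\kappa\log r$, ordinary least squares is worse by a factor of exactly two. The lower bound comes from a stable closed loop in which one plant generates the same law as a mixture of other plants. We also give a self-convergent estimator that is consistent modulo the directions with excitation $O(\log r)$. Already for a scalar plant, no weighted least squares algorithm whose weight is a smooth nonincreasing function of $r$ has both properties.
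\end{abstract}

\section{Introduction}

An adaptive controller learns from data that it has produced itself. Its signals are typically strong in some directions and weak in others, and these directions may depend on the noise. It is therefore a basic matter to know which parameters such data determine.

For deterministic regressors, a component of the least squares (LS) estimate is strongly consistent as soon as its variance tends to zero \cite{LRW}. Under feedback with Gaussian noise, a similar statement holds outside a Lebesgue null set of parameters \cite{Sternby,Kumar}, but on that set LS may even diverge \cite{NR}. The standard result for \emph{every} parameter is due to Lai and Wei \cite{LW}: LS is consistent if the extreme eigenvalues of the information matrix satisfy $\lambda_{\min}/\log\lambda_{\max}\to\infty$. They also gave a borderline example in which LS fails, which leaves open what other estimators can do. The weighted least squares (WLS) algorithm \cite{Bercu,Guo,DGP} asks for somewhat more excitation. In return it is self-convergent, that is, it converges under any control.

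Liu, Zhao, Tan and L\"u \cite{LZTL} recently used WLS for adaptive linear quadratic Gaussian control of stabilizable and detectable plants; see \cite{LZ} for discrete time. In their setting only part of the parameter can be identified. They separate the two parts by declaring an eigenvector of the information matrix at time $k$ to be weak if its eigenvalue is below $\log k$, and they show that the richly excited components are estimated correctly in spite of the weak ones. For their controller the excitation is either bounded or larger than $k^{1/2}$, so the cut-off $\log k$ is only a convenience. This suggests the question studied here: \emph{where does the true cut-off lie, if the control is arbitrary and any estimator may be used, and what error remains at the cut-off?}

A logarithm also appears in sequential learning. The usual LS confidence ellipsoid has squared radius with leading term $\sigma^2\log\det G$, where $G$ is the information matrix \cite{APS}. Khamaru et al.\ \cite{KDLMW} and Lattimore \cite{Lat} showed that a logarithmic factor cannot be removed from finite-horizon error bounds and confidence intervals when the regressors are chosen adaptively. These are the closest earlier lower bounds. They agree with the LS bound up to a constant factor, and their regressors are not constrained by a plant.

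We answer the question for continuous-time systems, in the worst case over plants and controls. The contributions are as follows.
\begin{enumerate}
\item We determine the smallest asymptotic error that can be guaranteed for a component, given any prescribed lower bound on its information in terms of the total energy. In particular, the order of the Lai--Wei condition cannot be lowered by any estimator, even in a stable loop.
\item We show that halving the gain of recursive LS replaces the leading term $\sigma^2\log\det G$ by $\frac14\sigma^2\log\det G$, and that no estimator can guarantee a smaller constant.
\item We construct a self-convergent estimator that identifies every component above the threshold. We also prove that the integral condition on the WLS weights in \cite{Guo,DGP} is necessary for self-convergence, and that it prevents WLS from reaching the threshold.
\end{enumerate}

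Two ingredients come from earlier work. The upper bound rests on the usual Lyapunov identity for LS and online Newton recursions \cite{LW,HAK}, and $1/2$ is the familiar critical gain of stochastic approximation \cite{MR}. The lower bound uses the idea, which underlies \cite{KDLMW,Lat}, of steering the regressors so that one fixed model cannot be told from a diffuse prior. What is added here is an exact infinite-horizon realization of this idea in a stable control loop, and the fact that the two bounds meet.

Section~\ref{s2} formulates the problem and defines the estimators. Section~\ref{s3} states the results, Section~\ref{s4} proves them, and Section~\ref{s5} concludes. Two auxiliary lemmas are proved in the Appendix.

\section{Problem Formulation}\label{s2}

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle M\rangle$ for the quadratic variation of $M$. A matrix is stable if its eigenvalues have negative real parts. The relation $f_1\asymp f_2$ means that $f_1=O(f_2)$ and $f_2=O(f_1)$, and $f_1\sim f_2$ means that $f_1/f_2\to1$. Such relations refer to $t\to\infty$, and their constants may depend on the sample path.

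\subsection{The System and Its Components}
Consider the system
\begin{equation}\label{sys}
\dd x=(Ax+Bu)\dd t+D\,\dd w=\theta^\T\varphi\,\dd t+D\,\dd w,\qquad
\theta^\T=[A,B],\quad \varphi=[x^\T,u^\T]^\T,
\end{equation}
where $x\in\R^n$, $u\in\R^m$, $x(0)$ is deterministic, and $(w(t),\mathscr F_t)$ is a standard Wiener process. We put $d=n+m$ and call $\theta$ the \emph{plant}. The matrix $D$ is nonzero throughout, but may have any rank.

A \emph{control} is a progressively measurable $u$ with $\int_0^t|u|^2\dd s<\infty$ a.s.\ for all $t$. As in \cite{DGP,LZTL}, it is \emph{admissible} if $\int_0^t|u|^2\dd s=O(\int_0^t|x|^2\dd s)$ a.s. It is \emph{stabilizing} if $\int_0^t|x|^2\dd s=O(t)$ a.s. Our upper bounds need neither property, and the controls in our lower bounds have both. An \emph{estimator} is computed causally from $(x,u)$, possibly with an independent random seed.

Define
\[
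G(t)=I_d+\int_0^t\varphi\varphi^\T\dd s,\qquad \ell(t)=\log\det G(t),\qquad r(t)=\mathrm e+\int_0^t|\varphi|^2\dd s .
\]
A \emph{component} of $\theta$ is a number $c^\T\theta h$, where $c\in\R^d$ is a unit vector and $h\in\R^n$. Its noise level and its information are
\[
\sigma=|D^\T h|,\qquad \Ic(t)=\frac1{c^\T G^{-1}(t)c}.
\]
If $c$ is a coordinate vector, $\Ic$ is a Schur complement of $G$. It then measures the energy of one regressor that the others do not explain.

\begin{lemma}\label{basic}
Under any control, $r(t)\to\infty$ and $\ell(t)\to\infty$ a.s. Moreover, for every unit vector $c$,
\begin{equation}\label{ell}
\ell(t)\le(d-1)\log r(t)+\log\Ic(t)\le d\log r(t).
\end{equation}
\end{lemma}

\begin{definition}[Attainable error]
Fix $n,m,D,c,h$ and a function $g:[\mathrm e,\infty)\to[0,\infty)$. Let $\mathcal E_g$ be the event that $\Ic(t)\ge g(r(t))$ for all large $t$. An estimator $\hat\beta$ attains $\varrho\in[0,\infty)$ if, for every plant, initial state and control,
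\[
\limsup_{t\to\infty}|\hat\beta(t)-c^\T\theta h|\le\varrho\quad\text{a.s. on }\mathcal E_g .
\]
The number $\varrho$ is attainable if some estimator attains it.
\end{definition}

\subsection{The WLS Estimation}
Let $\alpha:[\mathrm e,\infty)\to(0,1]$ be nonincreasing and continuously differentiable, and put $a(t)=\alpha(r(t))$. The WLS estimate is
\begin{equation}\label{wls}
\theta_\alpha(t)=P(t)\Big(\theta_\alpha(0)+\int_0^ta\varphi\,\dd x^\T\Big),\qquad
P^{-1}(t)=I_d+\int_0^ta\varphi\varphi^\T\dd s .
\end{equation}
The self-convergence theory of \cite{Guo,DGP} assumes that
\begin{equation}\label{test}
\int_{\mathrm e}^\infty\frac{\alpha(r)}{r}\,\dd r<\infty .
\end{equation}
Split $\varphi$ into blocks $\varphi_1,\varphi_2$, and split the rows of $\theta$ accordingly. For $\alpha(r)=1/\log^2r$, it is shown in \cite{LZTL} that the first block is estimated consistently if
\begin{equation}\label{old}
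\frac{\lambda_{\min}\big(\int_0^t\varphi_1\varphi_1^\T\dd s\big)}{\lambda_{\max}\big(I+\int_0^t\varphi_2\varphi_2^\T\dd s\big)\,\log^2r(t)}\to\infty .
\end{equation}

\subsection{Reduced Gain and Self-Convergence}
Instead of weighting the data, we keep $G$ and reduce only the gain. From any deterministic $\theta(0)$, let
\begin{equation}\label{rec}
\dd\theta(t)=\gamma(t)G^{-1}(t)\varphi(t)\big[\dd x^\T(t)-\varphi^\T(t)\theta(t)\dd t\big].
\end{equation}
The choice $\gamma\equiv1$ gives LS. The \emph{half-gain estimator} is given by
\begin{equation}\label{half}
\gamma(t)=\frac12+\frac1{2\sqrt{1+\ell(t)}}.
\end{equation}
From the half-gain estimates we form a second estimator $\bar\theta(t)$, the unique minimizer over $\vartheta\in\R^{d\times n}$ of the strongly convex function
\begin{equation}\label{psi}
\Psi_t(\vartheta)=\|\vartheta\|_F^2+\max_{0\le s\le t}\frac{\|G^{1/2}(s)(\vartheta-\theta(s))\|_F^2}{\log r(s)} .
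\end{equation}
Neither estimator uses $D$, a bound on $\theta$, or any knowledge of the control law.

\section{Main Results}\label{s3}

For the recursion (\ref{rec}) and a fixed $h\in\R^n$, put
\[
V(t)=h^\T(\theta(t)-\theta)^\T G(t)(\theta(t)-\theta)h .
\]

\begin{theorem}[Error Bound]\label{upper}
For every plant and every control, the following statements hold.

1) The half-gain estimator satisfies $V(t)\le\frac14\sigma^2\ell(t)+O(\ell^{3/4}(t))$ a.s. Consequently, a.s.\ and uniformly over unit vectors $c$,
\begin{equation}\label{comp}
|c^\T(\theta(t)-\theta)h|\le\Big(\frac\sigma2+o(1)\Big)\sqrt{\frac{\ell(t)}{\Ic(t)}} .
\end{equation}

2) For a constant gain $\gamma\in(\frac12,1]$ and any $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{conf}
V(t)\le V(0)+\gamma^2\sigma^2\Big(\ell(t)+\frac{2}{2\gamma-1}\log\frac1\delta\Big)\quad\text{for all }t\ge0 .
\end{equation}
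\end{theorem}

For $\gamma=1$, (\ref{conf}) is a continuous-time form of the ellipsoid in \cite{APS}. A smaller gain reduces the coefficient of $\ell$ and increases that of $\log(1/\delta)$.

Next, define the random linear subspace
\[
\mathcal N=\Big\{v\in\R^d:\ \int_0^t(v^\T\varphi)^2\dd s=O(\log r(t))\Big\}.
\]
It is an asymptotic counterpart, for an arbitrary control, of the space of weak eigenvectors in \cite{LZTL}.

\begin{theorem}[Partial Consistency]\label{partial}
For every plant and every control, the following statements hold a.s.

1) $\bar\theta(t)$ converges to a finite limit $\bar\theta(\infty)$.

2) Every column of $\bar\theta(\infty)-\theta$ lies in $\mathcal N$. In particular, $c^\T\bar\theta(t)\to c^\T\theta$ for every unit vector $c$ such that $\limsup_{t\to\infty}\Ic(t)/\log r(t)=\infty$.

3) The first block of $\bar\theta(t)$ converges to its true value whenever
\begin{equation}\label{new}
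\limsup_{t\to\infty}\frac{\lambda_{\min}\big(\int_0^t\varphi_1\varphi_1^\T\dd s\big)}{\lambda_{\max}\big(\int_0^t\varphi_2\varphi_2^\T\dd s\big)+\log r(t)}=\infty .
\end{equation}
\end{theorem}

Compared with (\ref{old}), condition (\ref{new}) has a sum in place of a product and one logarithm in place of two, and it is needed only along a subsequence.

The next theorem shows that neither the logarithm in $\mathcal N$ nor the constant in (\ref{comp}) can be improved.

\begin{theorem}[Indistinguishability]\label{lower}
Let $\theta^\circ=[A,B]^\T$, and let $L$ be a gain such that $A+BL$ is stable and $(A+BL,D)$ is controllable. Fix $x(0)$, a vector $h$ with $\sigma>0$, and a nonzero $\eta\in\R^m$. Put
\[
b=DD^\T h/\sigma,\qquad v_0=[-\eta^\T L,\ \eta^\T]^\T,
\]
and let $\mathcal V$ be any neighborhood of $v_0$. Then there are a control law and a family $\Theta$ of stabilizable plants, consisting of $\theta^\circ$ and some plants $\theta^\circ+v'b^\T$ with $v'\in\mathcal V$, that have the following properties.

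1) Under every plant in $\Theta$ the control is admissible and stabilizing, and a.s.
\begin{equation}\label{asy}
r(t)\asymp t,\qquad \ell(t)\sim(d-1)\log t,\qquad \ell(t)G^{-1}(t)\to vv^\T,
\end{equation}
where $v\in\mathcal V$ is a function of the closed-loop trajectory.

2) For every unit vector $c$ and every estimator $\hat\beta$, there is a plant $\theta\in\Theta$ under which, with probability at least $1/2$,
\[
\limsup_{t\to\infty}|\hat\beta(t)-c^\T\theta h|\ge\frac\sigma2|c^\T v|=\frac\sigma2\lim_{t\to\infty}\sqrt{\frac{\ell(t)}{\Ic(t)}} .
\]

3) Under $\theta^\circ$, the LS estimate converges a.s.\ to $\theta^\circ+vb^\T$.
\end{theorem}

The required gain exists for every stabilizable plant whose state space is reached by the input and the noise together.

\begin{lemma}\label{gain}
Let $(A,[B,D])$ be controllable, and let $c=[c_x^\T,c_u^\T]^\T\ne0$ with $c_x\in\R^n$. The gains $L$ such that $(A+BL,D)$ is controllable and $c_u\ne Lc_x$ are dense in $\R^{m\times n}$. If $(A,B)$ is stabilizable, some of them make $A+BL$ stable.
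\end{lemma}

\begin{remark}
By (\ref{asy}), $\lambda_{\min}(G)/\log\lambda_{\max}(G)\to(d-1)/|v|^2$. If $\eta$ and $\mathcal V$ are small, this limit exceeds any given constant, and $\Theta$ lies in any given neighborhood of $\theta^\circ$. Thus no finite lower bound on the Lai--Wei ratio guarantees that a consistent estimator exists, even locally. The proof shows, however, that any \emph{two} plants in $\Theta$ generate mutually singular laws. The obstruction is therefore invisible when plants are compared in pairs.
\end{remark}

Together, these results answer the question of the Introduction.

\begin{theorem}[Exact Threshold]\label{exact}
Let $\sigma>0$ and $\kappa=\limsup_{r\to\infty}g(r)/\log r\in[0,\infty]$. Then $\varrho$ is attainable if and only if
\[
\varrho\ge\varrho^*\triangleq\frac\sigma2\sqrt{\frac{n+m-1}{\kappa}},
\]
with the conventions $1/0=\infty$ and $1/\infty=0$. The ``only if'' part remains true if the plants must be stabilizable, the controls must be admissible and stabilizing, and the estimator is told the control law. If $g(r)=\kappa\log r$ with $0<\kappa<\infty$, the smallest error attained by LS is $2\varrho^*$.
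\end{theorem}

\begin{remark}
Recall that $\ell=\sum_i\log\lambda_i(G)$. If $\Ic\to\infty$, eigenvalues that are at most polynomial in $\Ic$ contribute nothing to the limit of the bound (\ref{comp}). This confirms, for arbitrary controls, the observation in \cite{LZTL} that weakly excited directions do not spoil the consistency of the others. The harm comes from directions that are excited exponentially \emph{more} strongly than the component of interest. There can be $n+m-1$ of them.
\end{remark}

Finally, we show that no choice of $\alpha$ in (\ref{wls}) gives both 1) and 2) of Theorem~\ref{partial}.

\begin{theorem}[Limits of Weighting]\label{weights}
Consider the scalar plant $\dd x=(-x+u)\dd t+\dd w$, and write $\theta_\alpha^\T(t)=[A(t),B(t)]$.

1) If (\ref{test}) fails, then for every initial estimate there is an admissible stabilizing control under which $B(t)\to+\infty$ a.s.

2) If (\ref{test}) holds, there is a deterministic admissible stabilizing control under which $\mathcal N=\{0\}$ a.s., and yet, for each $A(0)$ and all but countably many $B(0)$, the probability that $B(t)$ converges to the true value is zero.
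\end{theorem}

\section{Proofs}\label{s4}

We repeatedly use the following standard facts.

\begin{lemma}[{\cite[Chs.~IV and V]{RY}}]\label{mart}
Let $M$ be a continuous local martingale with $M(0)=0$. Then $M$ converges a.s.\ on $\{\langle M\rangle_\infty<\infty\}$, and $M=O(\sqrt{\langle M\rangle\log\log\langle M\rangle})$ a.s.\ on the complement. Moreover, for $\lambda,y>0$,
\[
\mathbb P\Big(\sup_{t\ge0}\big[M(t)-\tfrac\lambda2\langle M\rangle_t\big]>y\Big)\le\mathrm e^{-\lambda y}.
\]
\end{lemma}

\subsection{Proof of Theorem \ref{upper}}
Put $\varepsilon(t)=(\theta(t)-\theta)h$ and $p=\varphi^\T\varepsilon$. Then
\[
\dd\varepsilon=\gamma G^{-1}\varphi(-p\,\dd t+h^\T D\,\dd w),\qquad \dd\ell=\varphi^\T G^{-1}\varphi\,\dd t .
\]
It\^o's formula for $V=\varepsilon^\T G\varepsilon$ gives
\begin{equation}\label{lyap}
V(t)=V(0)-\int_0^t(2\gamma-1)p^2\dd s+\sigma^2\int_0^t\gamma^2\dd\ell+M(t),
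\end{equation}
where $M(t)=2\int_0^t\gamma p\,h^\T D\,\dd w$ and $\langle M\rangle_t=4\sigma^2\int_0^t\gamma^2p^2\dd s$.

Let $\gamma$ be constant. If $\sigma=0$, (\ref{conf}) is immediate. Otherwise the first integral in (\ref{lyap}) equals $\frac\lambda2\langle M\rangle_t$ with $\lambda=(2\gamma-1)/(2\gamma^2\sigma^2)$. Lemma~\ref{mart} with $y=\lambda^{-1}\log(1/\delta)$ then proves 2).

Now let $\gamma$ be given by (\ref{half}), and put $\Pi(t)=\int_0^tp^2\dd s$. Then
\[
\int_0^t\gamma^2\dd\ell=\tfrac14\ell(t)+O(\ell^{1/2}(t)),\qquad
\int_0^t(2\gamma-1)p^2\dd s\ge\frac{\Pi(t)}{\sqrt{1+\ell(t)}} .
\]
By Lemma~\ref{mart}, there is an a.s.\ finite $K$ such that $|M|\le K(1+\Pi^{3/5})$ at all times. Since
\[
\sup_{y\ge0}\Big(Ky^{3/5}-\frac{y}{\sqrt{1+\ell}}\Big)\le K^{5/2}(1+\ell)^{3/4},
\]
the bound on $V$ follows from (\ref{lyap}). The Cauchy--Schwarz inequality gives $(c^\T\varepsilon)^2\le V/\Ic$, and $\ell\to\infty$ by Lemma~\ref{basic}. This proves (\ref{comp}). \qed

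\subsection{Proof of Theorem \ref{partial}}
Apply Theorem~\ref{upper} to each coordinate vector $h$, and use (\ref{ell}). This gives $K\triangleq\sup_t\Psi_t(\theta)<\infty$ a.s. Since $\Psi_t$ is nondecreasing in $t$, so is $\mu_t=\min\Psi_t$, and $\mu_t\le K$. By strong convexity, for $t\le t'$,
\[
\|\bar\theta(t')-\bar\theta(t)\|_F^2\le\Psi_t(\bar\theta(t'))-\mu_t\le\mu_{t'}-\mu_t .
\]
Hence $\bar\theta(t)$ is Cauchy, which proves 1).

Both $\Psi_t(\bar\theta(t))$ and $\Psi_t(\theta)$ are at most $K$. By the triangle inequality,
\[
\|G^{1/2}(s)(\bar\theta(t)-\theta)\|_F^2\le4K\log r(s)\qquad\text{for } s\le t .
\]
Letting $t\to\infty$ shows that the columns of $\bar\theta(\infty)-\theta$ lie in $\mathcal N$. For $v\in\mathcal N$ we have
\[
(c^\T v)^2\le\frac{v^\T G(t)v}{\Ic(t)}=O\Big(\frac{\log r(t)}{\Ic(t)}\Big).
\]
Thus $c^\T v=0$ under the condition in 2).

Finally, split $v\in\mathcal N$ into blocks $v_1,v_2$. Then
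\[
\int_0^t(v_1^\T\varphi_1)^2\dd s\le2\int_0^t(v_2^\T\varphi_2)^2\dd s+O(\log r(t)),
\]
so (\ref{new}) forces $v_1=0$. This proves 3). \qed

\subsection{Proof of Theorem \ref{lower}}
In this proof $A$ and $B$ always denote the blocks of $\theta^\circ$, whichever plant is running.

\emph{Step 1: the control law and the plants.}
Let the columns of $E\in\R^{m\times(m-1)}$ be an orthonormal basis of $\eta^\perp$. Let $\omega\in\R^{m-1}$ solve $\dd\omega=-\omega\,\dd t+\dd\nu$ with $\omega(0)=0$, where $\nu$ is a standard Wiener process independent of $w$. These objects are absent if $m=1$. Put $\psi=[x^\T,\omega^\T]^\T\in\R^{d-1}$.

Let $\pi$ be the uniform distribution on the open ball $\mathbb B\subset\R^{d-1}$ with center $0$ and a small radius $\epsilon$. Define the smooth function
\[
\Xi(H,z)=\log\int_{\mathbb B}\exp\big(\xi^\T z-\tfrac12\xi^\T H\xi\big)\pi(\dd\xi).
\]
Let $\pi_{H,z}$ be the probability measure whose density with respect to $\pi$ is proportional to the integrand. Its mean is $\nabla_z\Xi$ and its covariance is $\nabla_z^2\Xi$. Starting from $y(0)=0$, $H(0)=0$ and $z(0)=0$, the controller computes
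\begin{equation}\label{law}
\begin{aligned}
\dd y&=\sigma^{-1}h^\T\big(\dd x-(Ax+Bu)\dd t\big),& \dd H&=\psi\psi^\T\dd t,\\
\dd z&=\psi(\dd y+\psi^\T\hat\xi\,\dd t),& \hat\xi&=\nabla_z\Xi(H,z),\\
u&=Lx+E\omega-|\eta|^{-2}\eta\,\hat\xi^\T\psi .
\end{aligned}
\end{equation}
Under this law we have $|\hat\xi|\le\epsilon$, $v_0^\T\varphi=-\hat\xi^\T\psi$ and $\psi=T\varphi$, where
\[
T=\begin{pmatrix}I_n&0\\-E^\T L&E^\T\end{pmatrix}.
\]
For $\xi\in\mathbb B$ define
\[
v_\xi=v_0+T^\T\xi,\qquad \theta_\xi=\theta^\circ+v_\xi b^\T,\qquad f_\xi=v_\xi^\T\varphi=(\xi-\hat\xi)^\T\psi,
\]
and let $\Theta=\{\theta^\circ\}\cup\{\theta_\xi:\xi\in\mathbb B\}$. For small $\epsilon$, all $v_\xi$ lie in $\mathcal V$. The constant gain $L$ gives $\theta_\xi$ the closed-loop matrix $A+BL+O(\epsilon)$, so for small $\epsilon$ all these plants are stabilizable.

Under each plant in $\Theta$, the process $(\psi,H,z)$ solves a stochastic differential equation with locally Lipschitz coefficients. Its first part has the form
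\begin{equation}\label{aug}
\dd\psi=(\mathcal A+\mathcal A_1(t))\psi\,\dd t+\mathcal D\begin{pmatrix}\dd w\\ \dd\nu\end{pmatrix},\qquad
\mathcal A=\begin{pmatrix}A+BL&BE\\0&-I\end{pmatrix},\quad
\mathcal D=\begin{pmatrix}D&0\\0&I\end{pmatrix},
\end{equation}
where $\|\mathcal A_1(t)\|_F\le K_0\epsilon$ for a deterministic $K_0$ independent of $\epsilon$ and of the plant. Hence $\psi$ does not explode, and then neither do $H$ and $z$. Let $\mathbb P_\circ$ and $\mathbb P_\xi$ be the laws of the whole path of $(\psi,H,z)$ under $\theta^\circ$ and $\theta_\xi$. The data $(x,u)$ are a function of this path.

\emph{Step 2: the mixture identity.} We prove that
\begin{equation}\label{mix}
\mathbb P_\circ=\int_{\mathbb B}\mathbb P_\xi\,\pi(\dd\xi).
\end{equation}
Put $q=D^\T h/\sigma$ and $W=q^\T w$. Then $|q|=1$, $b=Dq$ and $b^\T h=\sigma$. Under $\theta^\circ$ we have $y=W$. The closed-loop equations under $\theta_\xi$ are obtained from those under $\theta^\circ$ by replacing $\dd w$ with $\dd w+qf_\xi\dd t$. Neither system explodes. So, by Girsanov's theorem and localization, the density of $\mathbb P_\xi$ with respect to $\mathbb P_\circ$ on the time interval $[0,t]$ is $\Lambda_t(\xi)$, where
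\[
\log\Lambda_t(\xi)=\int_0^tf_\xi\,\dd y-\frac12\int_0^tf_\xi^2\dd s
=\xi^\T z-\frac12\xi^\T H\xi-\int_0^t\hat\xi^\T\psi\,\dd y-\frac12\int_0^t(\hat\xi^\T\psi)^2\dd s .
\]
Put $m_2=\int(\xi^\T\psi)^2\pi_{H,z}(\dd\xi)$. By It\^o's formula,
\[
\dd\Xi(H,z)=\hat\xi^\T\dd z-\tfrac12m_2\,\dd t+\tfrac12\big(m_2-(\hat\xi^\T\psi)^2\big)\dd t
=\hat\xi^\T\psi\,\dd y+\tfrac12(\hat\xi^\T\psi)^2\dd t .
\]
Since $\Xi(0,0)=0$, it follows that
\[
\Lambda_t(\xi)=\exp\big(\xi^\T z-\tfrac12\xi^\T H\xi-\Xi(H,z)\big),\qquad\text{and hence}\qquad\int_{\mathbb B}\Lambda_t(\xi)\,\pi(\dd\xi)=1 .
\]
This proves (\ref{mix}) for events determined by a finite time interval. The monotone class theorem extends it to all events.

The laws are also equivalent on each finite time interval. Thus a stochastic integral, such as the one in the LS estimate, has at each time a version that serves all plants in $\Theta$.

\emph{Step 3: asymptotics under $\theta_\xi$.}
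Fix $\xi\in\mathbb B$ and write $f=f_\xi$. All statements in this step hold a.s.\ under $\theta_\xi$.

Let $\psi^0$ solve (\ref{aug}) with $\mathcal A_1=0$ and the same initial value. The matrix $\mathcal A$ is stable, and $(\mathcal A,\mathcal D)$ is controllable because $(A+BL,D)$ is. By ergodicity, $t^{-1}\int_0^t\psi^0\psi^{0\T}\dd s$ tends to a deterministic positive definite matrix. The difference $\psi-\psi^0$ is the convolution of $\mathrm e^{\mathcal At}$ with $\mathcal A_1\psi$, so
\[
\|\psi-\psi^0\|_{L^2[0,t]}\le K_1\epsilon\,\|\psi\|_{L^2[0,t]}
\]
for a deterministic $K_1$. If $\epsilon$ is small enough, independently of $\xi$, we obtain
\begin{equation}\label{pe}
\lambda_{\min}(H(t))\asymp\lambda_{\max}(H(t))\asymp t .
\end{equation}
Since $|u|=O(|\psi|)$, the control is admissible and stabilizing, and $r(t)\asymp t$.

Now $\dd y=f\,\dd t+\dd W$, so $z=H\xi+M$ with $M=\int_0^t\psi\,\dd W$. By Lemma~\ref{mart}, $|M|=O(\sqrt{t\log\log t})$. For large $t$, the measure $\pi_{H,z}$ is the law of a Gaussian vector $Y\sim N(\xi+H^{-1}M,H^{-1})$ conditioned on $Y\in\mathbb B$. The mean of $Y$ tends to $\xi$, so eventually its distance from the complement of $\mathbb B$ exceeds some $\delta_0>0$. Conditioning therefore moves the mean by at most
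\[
\frac{\mathbb E\big[|Y-\mathbb EY|\,1_{\{Y\notin\mathbb B\}}\big]}{\mathbb P(Y\in\mathbb B)}\le\frac{\operatorname{tr}H^{-1}}{\delta_0\,\mathbb P(Y\in\mathbb B)}=O(1/t).
\]
Since also $H^{-1}M-(I+H)^{-1}M=O(1/t)$, we get
\begin{equation}\label{post}
\hat\xi-\xi=(I+H)^{-1}M+O(1/t)=O\big(\sqrt{t^{-1}\log\log t}\,\big).
\end{equation}
In particular, $\hat\xi(t)\to\xi$.

Next we compute $F(t)=\int_0^tf^2\dd s$, in the manner of the logarithm law for prediction errors \cite{Wei}. Put $f_1=\psi^\T(I+H)^{-1}M$. By (\ref{pe}) and (\ref{post}), $\int_0^\infty(f+f_1)^2\dd s<\infty$. It\^o's formula for $M^\T(I+H)^{-1}M$ gives
\[
\int_0^tf_1^2\dd s-2\int_0^tf_1\dd W=\log\det(I+H)-M^\T(I+H)^{-1}M=(d-1)\log t+O(\log\log t).
\]
By Lemma~\ref{mart}, the first integral must diverge, and the second is then of smaller order. Hence
\begin{equation}\label{F}
F(t)\sim(d-1)\log t .
\end{equation}
Summing over dyadic time intervals and using (\ref{pe}) and (\ref{post}), we also have
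\begin{equation}\label{cross}
\Big|\int_0^t\psi f\,\dd s\Big|\le\int_0^t|\hat\xi-\xi|\,|\psi|^2\dd s=O\big(\sqrt{t\log\log t}\,\big)=o\big(\sqrt{tF(t)}\,\big).
\end{equation}

Let $T_\xi$ be the square matrix obtained by appending the row $v_\xi^\T$ to $T$. It is invertible, because row operations reduce it to the case $\xi=0$ and $[E,\eta]$ is invertible. We have $T_\xi\varphi=[\psi^\T,f]^\T$. With $\Delta=\operatorname{diag}(H,F)$, relations (\ref{pe}), (\ref{F}) and (\ref{cross}) give
\begin{equation}\label{diag}
T_\xi GT_\xi^\T=\Delta^{1/2}(I+o(1))\Delta^{1/2},\qquad
G^{-1}=T_\xi^\T\Delta^{-1/2}(I+o(1))\Delta^{-1/2}T_\xi .
\end{equation}
Thus $\ell\sim(d-1)\log t$ and $\ell\Delta^{-1}\to\operatorname{diag}(0,1)$. Hence $\ell G^{-1}\to v_\xi v_\xi^\T$.

The LS error equals $G^{-1}\big(\theta(0)-\theta_\xi+\int_0^t\varphi\,\dd w^\T D^\T\big)$. By Lemma~\ref{mart},
\[
\Delta^{-1/2}\int_0^tT_\xi\varphi\,\dd w^\T=O(\sqrt{\log\log t}),\qquad\text{while}\qquad\Delta^{-1/2}=O(1/\sqrt{\log t}).
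\]
By (\ref{diag}), the LS estimate converges to $\theta_\xi$.

\emph{Step 4: conclusion.}
Put $v=v_{\hat\xi(\infty)}$ on the event that $\hat\xi(t)$ converges in $\mathbb B$. By Step 3, the following hold a.s.\ under every $\mathbb P_\xi$: this limit exists, the admissibility and stability bounds hold, (\ref{asy}) holds, and LS converges to $\theta^\circ+vb^\T$. These events do not depend on $\xi$. By (\ref{mix}), they also have probability one under $\mathbb P_\circ$. This proves 1) and 3).

Under $\mathbb P_\xi$ we have $\hat\xi(\infty)=\xi$, whereas under $\mathbb P_\circ$ this limit has the nonatomic law $\pi$. So the laws are pairwise singular.

For 2), adjoin the random seed of the estimator, if it has one, which preserves (\ref{mix}). With $k$ running over the integers, consider the event
\[
\mathcal C=\Big\{\limsup_{k\to\infty}|\hat\beta(k)-c^\T\theta^\circ h|\ge\tfrac\sigma2|c^\T v|\Big\}.
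\]
If $\mathbb P_\circ(\mathcal C)\ge1/2$, take $\theta=\theta^\circ$. Otherwise (\ref{mix}) gives a $\xi$ with $\mathbb P_\xi(\mathcal C)<1/2$. Under this plant, $c^\T\theta_\xi h-c^\T\theta^\circ h=\sigma c^\T v$ a.s. Outside $\mathcal C$, the triangle inequality then shows that the upper limit of the error is at least $\frac\sigma2|c^\T v|$. \qed

\subsection{Proof of Theorem \ref{exact}}
\emph{Attainability.} We may assume that $\kappa>0$. Choose levels $r_j\uparrow\infty$ with $g(r_j)/\log r_j\to\kappa$, and let $\tau_j$ be the first time at which $r(t)=r_j$. These times are finite by Lemma~\ref{basic}, and they tend to infinity. Using the half-gain estimator, set $\hat\beta(t)=c^\T\theta(\tau_j)h$ for $\tau_j\le t<\tau_{j+1}$. On $\mathcal E_g$ we have $\Ic(\tau_j)\to\infty$, and (\ref{ell}) gives
\begin{equation}\label{ratio}
\limsup_{j\to\infty}\frac{\ell(\tau_j)}{\Ic(\tau_j)}\le\frac{d-1}{\kappa}.
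\end{equation}
By (\ref{comp}), $\hat\beta$ attains $\varrho^*$.

\emph{Converse.} Let $\varrho<\varrho^*$, so that the interval $J=\big(2\varrho/\sigma,\sqrt{(d-1)/\kappa}\,\big)$ is nonempty. Take any controllable pair $(A,B)$ and a stabilizing gain $L$ as in Lemma~\ref{gain}. Since $c^\T v_0=\eta^\T(c_u-Lc_x)$, we can choose $\eta$ with $c^\T v_0\in J$. Apply Theorem~\ref{lower} with $\mathcal V=\{v:c^\T v\in J\}$. Under every plant in $\Theta$,
\[
\frac{\Ic(t)}{\log r(t)}\to\frac{d-1}{(c^\T v)^2}>\kappa\quad\text{a.s.},
\]
so $\mathcal E_g$ has probability one. For every estimator, there is a plant in $\Theta$ under which the upper limit of the error is at least $\frac\sigma2c^\T v>\varrho$ with probability at least $1/2$. Hence $\varrho$ is not attainable. The argument uses one fixed control law, which is admissible and stabilizing, and only stabilizable plants.

\emph{Least squares.} Taking $\gamma=1$ and letting $\delta\downarrow0$ in (\ref{conf}) gives $V\le\sigma^2\ell+O(1)$ a.s. If $g(r)=\kappa\log r$, then (\ref{ratio}) holds on $\mathcal E_g$ along all $t\to\infty$. So LS attains $2\varrho^*$. In the construction above, its limiting error under $\theta^\circ$ is $\sigma c^\T v>2\varrho$, by Theorem~\ref{lower}~3). Since $\varrho<\varrho^*$ is arbitrary, LS attains nothing smaller. \qed

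\subsection{Proof of Theorem \ref{weights}}
\emph{Part 1).} We use a feedback $u=L(t)x$. Put
\[
H=1+\int_0^tax^2\dd s,\qquad \bar L=\frac1H\int_0^tL\,\dd H,\qquad \chi=L-\bar L,
\]
\[
s_1=A(0)+1+\int_0^tax\,\dd w,\qquad s_2=B(0)-1+\int_0^taLx\,\dd w,\qquad \zeta=\frac{s_1}{H}.
\]
Then $P^{-1}(\theta_\alpha-\theta)=[s_1,s_2]^\T$ and $\dd\bar L=\chi\,\dd H/H$. Eliminating the first coordinate gives
\begin{equation}\label{Berr}
B(t)-1=\frac{s_2-\bar Ls_1}{1+\int_0^t\chi^2\dd H},\qquad
\dd(s_2-\bar Ls_1)=a\chi x\,\dd w-\zeta\chi\,\dd H .
\end{equation}
Define the feedback by $L=\bar L+\chi$, with
\[
\chi=-\frac{\tanh\zeta}{4(1+\Gamma)},\qquad \Gamma(t)=\int_0^t\zeta\tanh\zeta\,\dd H .
\]
The closed-loop coefficients are locally Lipschitz. Since $\tanh^2\zeta\le\zeta\tanh\zeta$, we have $\int\chi^2\dd H\le1/16$. Since $\int H^{-2}\dd H\le1$, the Cauchy--Schwarz inequality gives $|\bar L|\le1/4$. Hence $|L|\le1/2$, so there is no explosion and the control is admissible. It is stabilizing by Lemma~\ref{mart}, because It\^o's formula gives
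\[
x^2(t)+\int_0^tx^2\dd s\le x^2(0)+t+2\int_0^tx\,\dd w .
\]
The martingale in (\ref{Berr}) has quadratic variation at most $1/16$, so
\[
s_2-\bar Ls_1=\tfrac14\log(1+\Gamma)+O(1).
\]
It remains to show that $\Gamma(\infty)=\infty$.

Since $\dd r\le2x^2\dd t$ and $a\le1$ is nonincreasing, we have $H\ge1+a(r-\mathrm e)/2\ge ar/3$. Thus $Z=\log(3H/(ar))$ is nonnegative, and integration by parts gives $\int_0^ta\,\dd Z\ge-a(0)Z(0)$. As (\ref{test}) fails and $r(t)\to\infty$,
\begin{equation}\label{div}
\int_0^ta\frac{\dd H}{H}=\int_0^ta\,\dd Z+a(t)-a(0)+\int_{\mathrm e}^{r(t)}\frac{\alpha(r)}r\dd r\to\infty .
\end{equation}
In particular $H\to\infty$. Since $\langle s_1\rangle\le H$, Lemma~\ref{mart} gives $\zeta\to0$.

On the event $\{\Gamma(\infty)<\infty\}$ we therefore have $\int_0^\infty\zeta^2\dd H<\infty$. By It\^o's formula,
\[
\dd(H\zeta^2)=a\frac{\dd H}H-\zeta^2\dd H+2a\zeta x\,\dd w .
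\]
On this event the integrals of the last two terms converge, so $H\zeta^2\to\infty$ by (\ref{div}). But then $\int_0^\infty\zeta^2\dd H=\int_0^\infty H\zeta^2\,\dd\log H=\infty$. Hence the event is null.

\emph{Part 2).} By (\ref{test}), there is a function $\phi(t)\uparrow\infty$ with $1\le\phi(t)\le\sqrt{1+t}$ and
\[
\int_0^\infty\alpha(\mathrm e+t/3)\frac{\phi(t)}{1+t}\dd t<\infty .
\]
Take $u(t)=\sqrt{\phi(t)/(1+t)}$. Since $u\to0$, we have $\int_0^tx^2\dd s\sim r(t)\sim t/2$ a.s. So the control is admissible and stabilizing. If $v_1\ne0$, then $\int_0^t(v_1x+v_2u)^2\dd s\asymp t$. Also $\int_0^tu^2\dd s/\log t\to\infty$. Thus $\mathcal N=\{0\}$ a.s.

On the other hand, $\int_0^\infty au^2\dd s<\infty$ a.s., so $P_{22}(t)\ge1/(P^{-1}(t))_{22}$ stays away from zero. By (\ref{wls}), changing $B(0)$ by $\beta$ changes $B(t)$ by $P_{22}(t)\beta$. For fixed $A(0)$ and different values of $B(0)$, the events $\{B(t)\to1\}$ are therefore a.s.\ disjoint. At most countably many of them have positive probability. \qed

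\section{Conclusions}\label{s5}
The logarithmic cut-off used in \cite{LZTL} to separate weak from rich directions is the true boundary of what can be guaranteed under arbitrary feedback. Above it, one self-convergent estimator identifies every component. On it, an error remains whose worst-case size we have computed exactly, and a least squares recursion with halved gain achieves that size.

These are worst-case statements. A particular control may allow identification with less excitation, and we do not claim that the half-gain estimator is efficient under persistent excitation. We have not treated discrete time. We also leave open whether the estimator (\ref{psi}) can be replaced by a recursive one, and whether a self-convergent estimator can satisfy (\ref{comp}) with the constant $1/2$.

\section*{Appendix}

\textbf{Proof of Lemma \ref{basic}:}
For $t\in[k,k+1]$,
\[
x(k)+D(w(t)-w(k))=x(t)-\int_k^t\theta^\T\varphi\,\dd s .
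\]
On the event $\{r(\infty)<\infty\}$, the $L^2[k,k+1]$ norm of the right-hand side tends to zero. Hence so does
\[
Z_k=\min_{y\in\R^n}\int_k^{k+1}|y+D(w(t)-w(k))|^2\dd t .
\]
Since $D\ne0$, the $Z_k$ are independent, identically distributed and positive a.s. So this event is null. Next, $\det G\ge1+\int_0^t|\varphi|^2\dd s$, which gives $\ell\to\infty$. Finally, (\ref{ell}) follows from $\lambda_{\min}(G)\le\Ic\le\lambda_{\max}(G)\le r$. \qed

\medskip
\textbf{Proof of Lemma \ref{gain}:}
Heymann's lemma \cite{Hey} states that if $(A,B_0)$ is controllable and $0\ne b_0\in\operatorname{Im}B_0$, then $(A+B_0K,b_0)$ is controllable for some $K$. Apply it with $B_0=[B,D]$ and $0\ne b_0\in\operatorname{Im}D$. We obtain $L$ and $K'$ such that $(A+BL+DK',D)$ is controllable. Then $(A+BL,D)$ is controllable as well.

Thus the gains for which controllability fails form a proper algebraic subset of $\R^{m\times n}$. So do the gains with $c_u=Lc_x$, because $c\ne0$. The complement of the union of these sets is dense. It therefore meets the open set of stabilizing gains whenever that set is nonempty. \qed

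\end{document}
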